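# The Price of Partial Derandomization for Ensembles of Path Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority vote of a randomized ensemble of path experts can double its Hamming loss. We determine how much of this factor can be recovered by a predictor that randomizes over only $s$ sequences, each of which must be produced by the expert graph. Over all layered graphs, the optimal factor is $1+(1+o(1))\sqrt{2/(\pi s)}$. For odd $s$ it is exactly $1+2^{1-s}\binom{s-1}{(s-1)/2}$, and $s$ shortest-path computations achieve it. Over graphs of width $w$ and arbitrary length, it is
$$1+\Theta\Big(\tfrac1s\min\big\{w,\ \sqrt{w\log(e+s/w)},\ \sqrt s\big\}\Big).$$
The same factors are the optimal competitive ratios, against oblivious adversaries, of on-line learners whose only randomness is one seed with $s$ values. The upper bound for width $w$ is an existence result. It rests on a rounding of flows whose error in each layer is of order $\sqrt w$, regardless of the number of layers.

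## 1. Introduction

Cortes, Kuznetsov & Mohri (2014), henceforth CKM, combine structured predictors by learning a distribution over *path experts*, which follow a possibly different predictor at each position. Their randomized hypothesis competes with the best path expert. Its majority vote is deterministic and has at most twice the expected Hamming loss.

Their appendices raise two further issues. First, constraints on the output replace the graph of all path experts by a general acyclic graph, where a position-wise vote need not be a path (Appendices A and E). Second, one may derandomize only partially. The scheme they analyze for this purpose remains randomized, yet still has the factor 2 in its guarantee (Appendix F).

This paper determines the best guarantee that any partial derandomization can have. Let $c(w,s)$ be the optimal factor when the prediction takes at most $s$ values and the graph has at most $w$ vertices per layer. The graph of all path experts has width one, and a simple apportionment argument gives $c(1,s)=1+1/s$. Our main results concern general graphs.

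- For unrestricted width, we characterize $c(\infty,s)$ for every $s$ and give an efficient algorithm (Section 3). For $s=1,3,5,7$, the values are $2,\frac32,\frac{11}8,\frac{21}{16}$. A factor $1+\epsilon$ takes $(2/\pi+o(1))\epsilon^{-2}$ sequences, against $\lceil1/\epsilon\rceil$ at width one.
- For every $w$ and $s$, we determine $c(w,s)-1$ up to universal constants (Section 4). The lower bound holds even when every target is itself a sequence of the graph.

All upper bounds use uniform weights on the $s$ sequences, and all lower bounds allow arbitrary weights. Section 5 shows that the rule proposed by CKM for general graphs admits no constant factor. Section 6 discusses related work.

## 2. Learning scenario

A graph of path experts has vertex layers $V_0,\dots,V_l$ with $|V_0|=|V_l|=1$, and edge sets $E_k$ directed from $V_{k-1}$ to $V_k$. Parallel edges are allowed. Its *width* is $\max_k|V_k|$. Each edge of $E_k$ carries a substructure expert, which on input $\mathbf x$ labels it with an element of a finite set $\mathcal Y_k$. Every path from $V_0$ to $V_l$ then produces a sequence in $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$. We call these sequences *accepted*.

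Let $L$ be the normalized Hamming loss, and $L(\mu,\mathbf y)$ its expectation under a distribution $\mu$ over paths. A distribution $\nu$ over paths is a *$c$-derandomization* of $\mu$ if
$$L(\nu,\mathbf y)\le c\,L(\mu,\mathbf y)\qquad\text{for all }\mathbf y\in\mathcal Y.\tag{1}$$
Since (1) is pointwise, it holds in expectation under any distribution of examples, as does the majority-vote guarantee of CKM.

An *$s$-seed learner* draws a seed from a distribution with at most $s$ values and is deterministic thereafter. At round $t$, it receives $\mathbf x_t$, predicts an accepted sequence, and receives $\mathbf y_t$. It is *$c$-competitive* if, on every fixed sequence of $T$ examples, its expected cumulative loss is at most $cL_T^*+o(T)$. Here $L_T^*$ is the loss of the best path expert, and the $o(T)$ term does not depend on the examples. The learner may know $T$.

We define $c(w,s)$ as the infimum of the $c$ such that every graph of width at most $w$, with any length, label sets and experts, admits a $c$-competitive $s$-seed learner. Dropping the restriction on the width defines $c(\infty,s)$.

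**Lemma 1.** *Fix a graph with $N$ paths.*

*(a) Suppose that, for every input, every $\mu$ has a $c$-derandomization that is uniform on a list of $s$ paths. Then an $s$-seed learner has expected loss at most $c(L_T^*+2\sqrt{T\log N})$.*

*(b) Fix an input, a set $\mathcal Y'\subseteq\mathcal Y$, and a distribution $\mu$ giving positive mass to at least two distinct sequences. Suppose that every $\nu$ supported on at most $s$ sequences has $L(\nu,\mathbf y)\ge cL(\mu,\mathbf y)$ for some $\mathbf y\in\mathcal Y'$. Then no $s$-seed learner is $c'$-competitive with $0\le c'<c$, even for targets in $\mathcal Y'$.*

*Proof.* (a) Run randomized weighted majority over paths, implemented as in Takimoto & Warmuth (2003). Its distributions $\mathsf p_t$ depend only on past examples and have regret at most $2\sqrt{T\log N}$ (Cesa-Bianchi & Lugosi, 2006). With a uniform seed $i\in[s]$, follow the $i$th path of the list obtained from $\mathsf p_t$.

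(b) Repeat the same input. The law $\nu_t$ of the prediction is determined by past examples and has at most $s$ atoms. We can therefore choose the targets inductively, without seeing the seed, so that $L(\nu_t,\mathbf y_t)\ge cL(\mu,\mathbf y_t)$. Now $\sum_tL(\mu,\mathbf y_t)\ge L_T^*$, and $a=\min_{\mathbf y}L(\mu,\mathbf y)>0$. The expected loss is thus at least $c'L_T^*+(c-c')aT$. □

We write $c=1+\Delta/s$ throughout. Let $q_{k,a}$ and $\hat q_{k,a}$ be the probabilities of label $a$ at position $k$ under $\mu$ and $\nu$. Define the *deficit* $\xi_{k,a}=s(q_{k,a}-\hat q_{k,a})$. Then
$$l\big[sL(\nu,\mathbf y)-(s+\Delta)L(\mu,\mathbf y)\big]=\sum_{k=1}^l e_k(y^k),\qquad e_k(a)=\xi_{k,a}+\Delta(q_{k,a}-1).\tag{2}$$

**Lemma 2.** *Let $\nu$ be uniform on a list of $s$ paths, and let*
$$\Phi=\sum_{k,a}\big(\xi_{k,a}+\Delta(q_{k,a}-\tfrac12)\big)^+.$$
*If $\Phi\le\Delta l/2$, then $\nu$ is a $(1+\Delta/s)$-derandomization of $\mu$. Moreover, a random list has $\mathbb E\Phi\le\Delta l/2$ if every pair $(q,\xi)=(q_{k,a},\xi_{k,a})$ satisfies $\mathbb E\xi=0$ and*
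$$\mathbb E\big|\xi+\Delta(q-\tfrac12)\big|\le\Delta/2.\tag{3}$$

*Proof.* The sum in (2) is at most $\Phi-\Delta l/2$. Since $x^+=(|x|+x)/2$, when $\mathbb E\xi=0$ inequality (3) is equivalent to
$$\mathbb E\big(\xi+\Delta(q-\tfrac12)\big)^+\le\Delta q/2.\tag{4}$$
Summing (4) over $k$ and $a$ completes the proof. □

Note that (3) is invariant under $(q,\xi)\mapsto(1-q,-\xi)$, and that it remains true when $\Delta$ increases.

At width one, the positions can be treated separately. Assign each label with $q>0$ to $\lceil(s+1)q\rceil-1$ of the $s$ paths, as in apportionment by the Droop quota. These numbers sum to at most $s$, and the remaining places can be filled arbitrarily. Each label is then missed by at most $(s+1)(1-q)$ paths. Conversely, let $\mu$ be uniform on $s+1$ parallel edges with distinct labels. Then $\nu$ omits some label, and has loss $1$ against $s/(s+1)$ on that target. By Lemma 1, $c(1,s)=1+1/s$.

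## 3. General path expert graphs

In this section, we show that the optimal factor for unrestricted width is determined by a single inequality for the binomial distribution.

### 3.1. A binomial inequality

Let $\Delta_s$ be the least $\Delta\ge0$ such that (3) holds for every $q\in[0,1]$ with $\xi=sq-B$ and $B\sim\mathrm{Bin}(s,q)$. Since
$$\mathbb E\big(sq-B+\sqrt s\,(q-\tfrac12)\big)^2=s/4,$$
we have $\Delta_s\le\sqrt s$. Let $S_n$ denote a sum of $n$ independent uniform signs, and let
$$\gamma_s=\Big(\int_0^{\pi/2}\cos^s\alpha\,d\alpha\Big)^{-1}.$$

**Lemma 3.** *For every $s\ge1$, $\ \mathbb E|S_s|\le\Delta_s\le\gamma_s$. In particular, $\Delta_s\sim\sqrt{2s/\pi}$, and $\Delta_s=s2^{1-s}\binom{s-1}{(s-1)/2}$ for odd $s$.*

*Proof.* The choice $q=1/2$ gives the lower bound. By Wallis' formulas, both bounds are asymptotic to $\sqrt{2s/\pi}$, and both equal the stated value for odd $s$. It remains to prove (4) for $\Delta=\gamma=\gamma_s$. Since $\gamma_1=\sqrt1$, we may assume $s\ge2$. By symmetry, we may assume $q\le1/2$.

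Let $\bar q=1-q$ and $\tau=(s+\gamma)q-\gamma/2\le s/2$. We must show that $\mathbb E(\tau-B)^+\le\gamma q/2$, which is clear if $\tau\le0$. Otherwise, let $J=\lceil\tau\rceil\in[1,s]$. For a constant $C=C(s,J)$,
$$P:=\Pr[B\ge J]=C\int_0^qu^{J-1}(1-u)^{s-J}du,$$
$$g:=\mathbb E\big[(sq-B)\mathbf 1_{B<J}\big]=q\bar q\,\frac{\partial P}{\partial q}=Cq^J\bar q^{\,s+1-J}.$$
Since $\mathbb E(\tau-B)^+=g+\gamma(q-\frac12)(1-P)$, the claim is equivalent to
$$\Psi:=\frac{qP+\bar q(1-P)}{g}\ge\frac2\gamma.\tag{5}$$

If $s=2$, then $J=1$. With $t=q/\bar q$,
$$2\Psi=t^2+2t+1/t\ge3t+1/t-\tfrac14\ge2\sqrt3-\tfrac14>\pi=4/\gamma_2.$$

Now let $s\ge3$. Then $\gamma\ge3/2$, so $\tau>0$ implies $q>3/(4s+6)\ge1/(2s)$. Hence $q\bar q\ge5/(12s)\ge1/s^2$. Setting $\theta=\frac12\log(\bar q/q)\ge0$, this reads
$$2\cosh\theta=(q\bar q)^{-1/2}\le s.\tag{6}$$

Substitute $u=qe^x/(\bar q+qe^x)$ in the integrals giving $P$ and $1-P$. With $\psi(x)=e^{Jx}(\bar q+qe^x)^{-(s+1)}$, we obtain
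$$\Psi=\int_0^\infty\big[\bar q\psi(x)+q\psi(-x)\big]dx=\int_0^\infty2\rho(x)\cosh\eta(x)\,dx,$$
where
$$\rho(x)=\sqrt{q\bar q}\,\big(1+4q\bar q\sinh^2\tfrac x2\big)^{-(s+1)/2},\qquad\eta(x)=\tfrac12\log\frac{\bar q\psi(x)}{q\psi(-x)}.$$
We bound the contributions of $\rho$ and $\eta$ separately.

First, substitute $\tan\alpha=2\sqrt{q\bar q}\sinh\frac x2$. The mean of $\sin^2\alpha$ under the density $\gamma\cos^s\alpha$ is $1/(s+2)$. Jensen's inequality therefore gives
$$\int_0^\infty2\rho=2\int_0^{\pi/2}\frac{\cos^s\alpha\;d\alpha}{\sqrt{1+\sin^2\alpha\,\sinh^2\theta}}\ge\frac2\gamma\Big(1+\frac{\sinh^2\theta}{s+2}\Big)^{-1/2}.\tag{7}$$

Second, $\eta(0)=\theta$, and for $x\ge0$,
$$\eta''(x)=-\frac{s+1}2\,q\bar qe^x\Big[\frac1{(\bar q+qe^x)^2}-\frac1{(q+\bar qe^x)^2}\Big]\le0.$$
It follows that $|\eta(x)|\ge\theta|1-bx|$ on $[0,\infty)$ for some $b\ge0$. Indeed, this is trivial if $\theta=0$. If $\theta>0$ and $\eta$ has a first zero $x_0$, concavity gives the bound with $b=1/x_0$. If there is no zero, $\eta$ is nondecreasing and $b=0$ works.

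Let $X$ have density proportional to $\rho$ on $[0,\infty)$. This density is nonincreasing, so the law of $X$ is a mixture of uniform laws on intervals $[0,y]$. Hence $(\mathbb EX)^2\le\frac34\mathbb EX^2$, and
$$\mathbb E(1-bX)^2\ge1-(\mathbb EX)^2/\mathbb EX^2\ge\tfrac14.$$
Since $v\mapsto\cosh\sqrt v$ is convex and increasing, $\mathbb E\cosh\eta(X)\ge\cosh(\theta/2)$.

Finally, (6) gives $4\cosh^2(\theta/2)\le s+2$, and thus
$$1+\frac{\sinh^2\theta}{s+2}\le1+\sinh^2(\theta/2)=\cosh^2(\theta/2).$$
Together with (7), this proves (5). □

### 3.2. Algorithm

**Proposition 4.** *Let $\Delta\ge\Delta_s$. Given the marginals $q_{k,a}$ of $\mu$, a list of $s$ paths forming a $(1+\Delta/s)$-derandomization can be found deterministically with $O(s^2|E|)$ arithmetic operations, where $E=\bigcup_kE_k$.*

*Proof.* By Lemma 2, $s$ independent draws from $\mu$ have $\mathbb E\Phi\le\Delta l/2$. We fix the paths one at a time. For $0\le n\le i\le s$, let
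$$f_{k,a}(i,n)=\mathbb E\big((s+\Delta)q_{k,a}-\Delta/2-n-\mathrm{Bin}(s-i,q_{k,a})\big)^+.$$
Each such table is computed by backward recursion in $O(s^2)$ operations. Only labels occurring in the graph are needed.

Suppose that $i$ paths are fixed, of which $n_{k,a}$ use label $a$ at position $k$. The conditional expectation of $\Phi$ is $\sum_{k,a}f_{k,a}(i,n_{k,a})$. Give each edge of $E_k$ with label $a$ the weight
$$f_{k,a}(i+1,n_{k,a}+1)-f_{k,a}(i+1,n_{k,a}),$$
and append a shortest path to the list. This path does at least as well as a draw from $\mu$, so the conditional expectation does not increase. After $s$ steps, $\Phi\le\Delta l/2$. □

For the distributions maintained by weighted majority over paths, the marginals are obtained by a forward-backward computation.

### 3.3. Optimality

**Theorem 5.** *For every $s\ge1$, $\ c(\infty,s)=1+\Delta_s/s$. The lower bound holds with binary labels and two experts, the targets ranging over all binary sequences.*

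*Proof.* The upper bound follows from Proposition 4 and Lemma 1(a).

Fix $0\le\Delta<\Delta_s$. By continuity, the binomial version of (3) fails at some rational $q=u/v\in(0,1)$. Consider $N\ge s$ internally disjoint paths, with positions indexed by $k\in[v]^N$. Path $j$ has label $a_j=\mathbf 1_{k_j\le u}$ at position $k$. These labels can be supplied by the two constant experts $0$ and $1$. At a uniformly random position, $a_1,\dots,a_N$ are independent Bernoulli$(q)$ variables.

Let $\mu$ be uniform, and let $\nu$ be supported on $s$ paths. Write $\bar a=\frac1N\sum_ja_j$ and $\hat a=\sum_j\nu_ja_j$. At each position,
$$\max\{e_k(0),e_k(1)\}=\big|(s+\Delta)\bar a-\Delta/2-s\hat a\big|-\Delta/2.$$
Since $\mathbb E|\bar a-q|\le1/(2\sqrt N)$, the average of this quantity over positions is at least
$$\mathbb E\big|(s+\Delta)q-\Delta/2-s\hat a\big|-\frac\Delta2-\frac{s+\Delta}{2\sqrt N}.$$
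The expectation is convex and symmetric in the $s$ weights of $\nu$. It is therefore smallest for uniform weights, in which case $s\hat a\sim\mathrm{Bin}(s,q)$. By the choice of $q$, the displayed expression is positive for all $\nu$ once $N$ is large enough. The target that maximizes each $e_k$ then violates (1), and Lemma 1(b) applies. □

## 4. Graphs of bounded width

The graphs used in Theorem 5 are wide. In this section, we determine the optimal factor at every width. Define
$$D(w,s)=\min\big\{w,\ \sqrt{w\log(e+s/w)},\ \sqrt s\big\}.$$

A list of $s$ paths is an integral flow of value $s$. We will obtain it by repeatedly halving a flow of much larger value. The difficulty is to keep errors from accumulating along the graph while conserving flow exactly.

### 4.1. Random circulations

A *circulation* in a directed multigraph is a vector indexed by the arcs whose divergence vanishes at every vertex. Loops are allowed.

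**Lemma 6.** *A directed multigraph with at most $w$ vertices and $m>7w$ arcs admits a random nonzero circulation $z\in\{-1,0,1\}^m$ such that, for all $f\in\{-1,0,1\}^m$ and $\lambda\in\mathbb R$,*
$$\mathbb E\exp\Big(\lambda\sum_ef_ez_e-5\lambda^2\sum_ef_e^2z_e^2\Big)\le1.$$

*Proof.* For a set $K$ of arcs, let $Z(K)=\sum_z2^{-|z|}$. The sum runs over circulations in $\{-1,0,1\}^K$, and $|z|$ is the size of the support. Then $2^{|K|}Z(K)$ counts the ordered pairs of vectors in $\{0,1\}^K$ having the same divergence.

For a $0/1$ vector, the divergence at a vertex of degree $d$ takes at most $d+1$ values. The number of possible divergence vectors is thus at most $(1+2m/w)^w<(3/2)^m$. By the Cauchy–Schwarz inequality, the set of all arcs has $Z>(4/3)^m$.

Choose $K$ maximizing $(3/4)^{|K|}Z(K)$. It is nonempty, since $Z(\emptyset)=1$. Draw a circulation $z$ on $K$ with probability $2^{-|z|}/Z(K)$. By maximality, for every $R\subseteq K$,
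$$\Pr[z\text{ vanishes on }R]=Z(K\setminus R)/Z(K)\le(3/4)^{|R|}.\tag{8}$$

Let $r$ be the number of arcs of $K$ with $f_e\ne0$. Put $X=\sum f_ez_e$ and $Y=\sum f_e^2z_e^2$. For $b\ge0$, the variable $e^{-bY}$ is the product over these $r$ arcs of $e^{-b}+(1-e^{-b})\mathbf 1_{z_e=0}$. Expanding the product and using (8) yields
$$\mathbb Ee^{-bY}\le\big(1-\tfrac14(1-e^{-b})\big)^r\le\exp\big(-\tfrac r4(1-e^{-b})\big).\tag{9}$$

Next, assign independent uniform angles to the vertices, and let $\omega_e$ be their difference across the arc $e$. Averaging $\exp(i\sum z_e\omega_e)$ gives the indicator that $z$ is a circulation. Since $|1+\cosh(h+i\omega)|=\cosh h+\cos\omega$, every $h\in\mathbb R^K$ satisfies
$$\begin{aligned}Z(K)\,\mathbb Ee^{\langle h,z\rangle}&=\mathbb E_\omega\prod_{e\in K}\big(1+\cosh(h_e+i\omega_e)\big)\le\mathbb E_\omega\prod_{e\in K}(\cosh h_e+\cos\omega_e)\\&=\sum_z2^{-|z|}\prod_{e\in K:\,z_e=0}\cosh h_e\le Z(K)\,e^{\|h\|^2/2}.\end{aligned}$$
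In particular, $\mathbb Ee^{2\lambda X}\le e^{2\lambda^2r}$.

If $|\lambda|\le1/5$, then $1-e^{-10\lambda^2}\ge8\lambda^2$. The Cauchy–Schwarz inequality and (9) give
$$\mathbb Ee^{\lambda X-5\lambda^2Y}\le\exp\big(\lambda^2r-\tfrac r8(1-e^{-10\lambda^2})\big)\le1.$$
If $|\lambda|>1/5$, the exponent $\lambda X-5\lambda^2Y$ is never positive, because $|X|\le Y$.

By (8), the event $z\ne0$ has positive probability. Conditioning on it preserves the inequality, since the random variable equals $1$ when $z=0$. □

### 4.2. Flow rounding

A *test set* is the set of edges of some $E_k$ carrying a given label, or the complement of such a set in $E_k$. Flows are nonnegative and go from $V_0$ to $V_l$. We write $F(U)=\sum_{e\in U}F(e)$.

**Lemma 7.** *Let $F$ be an integral flow of even value in a labeled graph of width at most $w$. There is a random integral flow $F'$ of half that value such that, for every test set $U$, the variable $X=2F'(U)-F(U)$ satisfies $|X|\le8w$ and*
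$$\mathbb Ee^{\lambda X}\le\exp\big(5\lambda^2\min\{8w,F(U)\}\big)\qquad\text{for all }\lambda\in\mathbb R.$$

*Proof.* A *fork* is an ordered pair $(\alpha,\beta)$ of directed paths with the same origin and the same length. We decompose $F$ into forks while sweeping through the layers. A fork is created *open* and keeps growing until it is *closed* by receiving a sign. The sign $+1$ selects $\alpha$, and the sign $-1$ selects $\beta$.

After stage $k$, the following properties hold.

1. The forks use each edge $e\in E_1\cup\dots\cup E_k$ exactly $F(e)$ times.
2. There are at most $7w$ open forks, and their paths end in $V_k$.
3. Among the closed forks, equally many selected and unselected paths end at each vertex.

To perform stage $k$, take $F(e)$ copies of each edge $e\in E_k$. At each $v\in V_{k-1}$, use arbitrary outgoing copies to extend the open paths ending at $v$. An even number of copies remain. At the source, this is because the value of $F$ is even. Elsewhere, their number is that of the closed paths ending at $v$, which is even by property 3. Pair the remaining copies at $v$ into new open forks, first forming as many pairs with equal labels as possible.

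If $k<l$, regard each open fork as an arc joining its two endpoints in $V_k$. While there are more than $7w$ open forks, draw $z$ from Lemma 6 and close each fork $c$ with $z_c\ne0$, giving it the sign $z_c$. Property 3 is preserved because $z$ is a circulation. If $k=l$, close all open forks with independent uniform signs. Property 3 is again preserved, since their paths all end at the sink.

Let $F'$ be the sum of the selected paths. Then $2F'-F=\sum_cz_c(\alpha_c-\beta_c)$. This vector has zero divergence everywhere: origins cancel within each fork, and endpoints cancel by property 3. Thus $F'$ is a flow of half the value of $F$.

Fix a test set $U\subseteq E_k$, and condition on the construction just before the closings of stage $k$. For each fork open at that moment, let
$$f_c=\mathbf 1_{\alpha_c\text{ meets }U}-\mathbf 1_{\beta_c\text{ meets }U}.$$
Set $f_c=0$ for all other forks, none of which uses $E_k$. Then $X=\sum_cf_cz_c$.

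At most $F(U)$ of the coefficients $f_c$ are nonzero. Also, by the pairing rule, each vertex creates at most one new fork with $f_c\ne0$. At most $7w$ forks were inherited from the previous stage. Hence $\sum_cf_c^2\le\min\{8w,F(U)\}$, which proves $|X|\le8w$.

Over the subsequent closings,
$$\exp\Big(\sum_{c\text{ closed}}(\lambda f_cz_c-5\lambda^2f_c^2)\Big)$$
is a supermartingale starting at $1$. This follows from Lemma 6, and from $\cosh\lambda\le e^{5\lambda^2}$ at the sink. Every fork is closed after a bounded number of steps, which gives the result. □

**Theorem 8.** *For every distribution $\mu$ over the paths of a labeled graph of width at most $w$, and every $s$, there is a random list of $s$ paths with the following property. Let $U$ be a test set, $q$ the probability that a path drawn from $\mu$ meets $U$, and $n$ the number of listed paths meeting $U$. Then $\xi=sq-n$ satisfies*
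$$\mathbb E\xi=0,\qquad|\xi|\le8w,\qquad\mathbb Ee^{\lambda\xi}\le\exp\big(14\lambda^2\min\{w,sq\}\big)\quad\text{for all }\lambda\ge0.$$

*Proof.* Assume first that $2^m\mu$ is integral for some $m$, and let $F_m$ be the flow induced by $2^ms\mu$. Apply Lemma 7 repeatedly to obtain $F_{m-1},\dots,F_0$, and decompose $F_0$ into $s$ paths.

Let $n_i=F_i(U)$ and $X_i=2n_{i-1}-n_i$. Then $\xi=-\sum_{i=1}^m2^{-i}X_i$. Each $X_i$ has conditional mean zero given $F_i$, since the bound of Lemma 7 holds for both signs of $\lambda$. Therefore $\mathbb E\xi=0$, $|\xi|\le8w$, and
$$\mathbb Ee^{\lambda\xi}\le\exp\Big(40w\lambda^2\sum_{i\ge1}4^{-i}\Big)\le e^{14w\lambda^2}.$$

For the bound in terms of $sq$, let $0\le\lambda\le1/5$. Define $\lambda_0=\lambda$ and $\lambda_i=\frac12\lambda_{i-1}(1-\frac52\lambda_{i-1})$, so that $0\le\lambda_i\le2^{-i}\lambda$. Lemma 7 gives
$$\mathbb E\big[e^{-\lambda_{i-1}n_{i-1}}\mid F_i\big]\le e^{-\lambda_in_i}.$$
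Moreover, $2^m\lambda_m=\lambda\prod_{i<m}(1-\frac52\lambda_i)\ge\lambda(1-5\lambda)$. Since $n_m=2^msq$, we obtain $\mathbb Ee^{\lambda\xi}\le e^{5\lambda^2sq}$. For $\lambda>1/5$, the same inequality follows from $\xi\le sq$.

For a general $\mu$, approximate it by dyadic distributions. There are finitely many lists, so a subsequence of the resulting laws converges. All three properties pass to the limit. □

### 4.3. Learning guarantees

**Theorem 9.** *In a labeled graph of width at most $w$, every $\mu$ has a $(1+30D(w,s)/s)$-derandomization that is uniform on a list of $s$ paths. Consequently, $c(w,s)\le1+30D(w,s)/s$.*

*Proof.* The value $\Delta=\sqrt s$ is covered by Proposition 4. For the other two terms of $D(w,s)$, we verify (3) for the random list of Theorem 8.

Let $\Delta=16w$. The function $a\mapsto\mathbb E|\xi+a|$ is convex. It equals $\Delta/2$ at $a=\pm\Delta/2$, because $\mathbb E\xi=0$ and $|\xi|\le\Delta/2$. This proves (3).

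Now let $\Delta=30\sqrt{w\log(e+s/w)}$. Passing to the complementary test set if necessary, assume $q\le1/2$. The case $q=0$ is trivial. We prove (4) using the inequality $x^+\le e^{\lambda x-1}/\lambda$, valid for $\lambda>0$.

If $q\ge1/4$, the choice $\lambda=(28w)^{-1/2}$ gives
$$\mathbb E\xi^+\le\sqrt{28w/e}\le\Delta/8\le\Delta q/2.$$
If $q<1/4$, let $v=\min\{w,sq\}$ and $\lambda=\Delta/(112v)$. Then
$$\mathbb E(\xi-\Delta/4)^+\le\frac{112v}{e\Delta}\exp\Big(-\frac{\Delta^2}{896v}\Big)\le\frac{42sq}{\Delta}\cdot\frac ws\le\frac{\Delta q}2.$$
Lemmas 2 and 1(a) complete the proof. □

The theorem also applies to an automaton of admissible sequences, unrolled over $l$ steps. Thus, any distribution over admissible sequences can be replaced by $s$ admissible sequences, with a factor that depends only on $s$ and the number of states.

### 4.4. Lower bound

We now show that all three terms of $D(w,s)$ are necessary. The construction makes the paths take turns at disagreeing with the others, so that extra weight placed on one group must be taken from another.

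**Theorem 10.** *There is a universal constant $c_0>0$ such that $c(w,s)\ge1+c_0D(w,s)/s$ for all $w,s\ge1$. This holds even if every target is an accepted sequence. For $w\ge4$, binary labels and two experts suffice.*

*Proof.* For $w\le3$, use the width-one example of Section 2. For $w\ge4$, let
$$r=\min\{w-3,s\},\qquad m=\lceil2s/r\rceil\ge2,\qquad N=mr\in[2s,3s].$$
The positions form $m$ blocks of length $2^r$, followed by a suffix of length $2\cdot2^r$. Within a block, positions are indexed by the subsets $I\subseteq[r]$. The graph accepts two kinds of binary sequences.

- The *codeword* $a_{ij}$, for $i\in[m]$ and $j\in[r]$, has label $\mathbf 1_{j\in I}$ at position $I$ of block $i$, and $0$ everywhere else.
- A *free word* is any sequence whose suffix consists of ones.

Width $r+3$ suffices. Each layer has one vertex for free words, one for codewords whose block is still ahead, one for codewords whose block is finished, and $r$ for the codewords of the current block. Each edge carries one of the two constant experts.

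Let $\mu$ be uniform on the codewords. Suppose that $\nu$ has at most $s$ atoms and satisfies (1) for all accepted targets, with $c=1+\Delta/s$ and $\Delta>0$. By Lemma 1(b), it suffices to show that $\Delta=\Omega(D(w,s))$.

Let $b$ be $s$ times the $\nu$-mass of the free words, and let $\delta_{ij}=s/N-s\nu(a_{ij})$. Thus $\sum_{i,j}\delta_{ij}=b$. We measure distances and sums over positions in units of $2^r$ positions.

*Free words have little mass.* All codewords have the same mean distance $d\le1$ to a draw from $\mu$. A free word is at distance at least $2$ from every codeword. Averaging (1) over $\mathbf y\sim\mu$ gives $(s-b)d+2b\le(s+\Delta)d$, and hence $b\le\Delta$.

*Free targets bound the deficits.* At position $I$ of block $i$, label $1$ has $\mu$-probability $q=|I|/N$. Its deficit is $\delta_i(I)-\beta$, where $\delta_i(I)=\sum_{j\in I}\delta_{ij}$ and $\beta\in[0,b]$ is the contribution of the free words. Therefore
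$$e_k(0)\ge-\delta_i(I)-\Delta q,\qquad e_k(1)\ge\delta_i(I)-2\Delta-\Delta q,$$
and so
$$\max\{e_k(0),e_k(1)\}\ge-\delta_i(I)-\Delta q+\big(2\delta_i(I)-2\Delta\big)^+.$$
Take as target the free word attaining these maxima. Its suffix contributes $2(-b-\Delta)\ge-4\Delta$ to (2). For uniform $I$, we have $\sum_i\mathbb E\delta_i(I)=b/2$ and $m\,\mathbb Eq=1/2$. Since the sum in (2) is nonpositive,
$$\sum_{i=1}^m\mathbb E\Big(\zeta_i+\sum_{j=1}^r\sigma_j\delta_{ij}-2\Delta\Big)^+\le5\Delta,\tag{10}$$
where $\zeta_i=\sum_j\delta_{ij}$ and the $\sigma_j$ are independent uniform signs.

*Many blocks have large fluctuations.* By Jensen's inequality and (10), $\sum_i\zeta_i^+\le2m\Delta+5\Delta\le5m\Delta$. Since $\sum_i\zeta_i=b\ge0$, also $\sum_i\zeta_i^-\le5m\Delta$. Hence at most $m/6$ blocks have $\zeta_i<-30\Delta$.

At least $N/2$ codewords are omitted by $\nu$, and each of them has $\delta_{ij}=s/N\ge1/3$. At least $m/3$ blocks must then contain $r'=\lceil r/4\rceil$ or more omitted codewords. Among these blocks, at least $m/6$ have $\zeta_i\ge-30\Delta$.

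In each such block, average out all signs except those of $r'$ omitted codewords. By Jensen's inequality, its term in (10) is at least $\frac13\mathbb E(S_{r'}-96\Delta)^+$. With $\tau=96\Delta$, it follows that
$$\mathbb E(S_{r'}-\tau)^+\le\tau/m.\tag{11}$$

*Anti-concentration.* The bound $\mathbb ES_n^4\le3n^2$ implies $\mathbb E|S_n|\ge\sqrt{n/3}$. Thus (11) gives $\tau\ge\sqrt{r'/27}$. By Markov's inequality, it also gives $\Pr[S_{r'}\ge3\tau]\le1/(2m)$.

If $m\ge11$, let $u=\min\{r',\lfloor\log_{11}m\rfloor\}$. Split the $r'$ signs into $u$ groups, each of size at least $r'/(2u)$. By the Paley–Zygmund inequality and symmetry, a group of size $n$ has sum at least $\sqrt n/2$ with probability at least $3/32>1/11$. Hence
$$\Pr\big[S_{r'}\ge\sqrt{r'u/8}\big]\ge11^{-u}\ge1/m,$$
so that $3\tau>\sqrt{r'u/8}$.

In all cases, $\Delta=\Omega\big(\sqrt{r\min\{r,\log m\}}\big)$. If $r=s$, this is $\Omega(\sqrt s)$. Otherwise $r\ge w/4$ and $m\ge\max\{2,2s/w\}$, so it is $\Omega\big(\min\{w,\sqrt{w\log(e+s/w)}\}\big)$. □

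## 5. The most probable sequence has no constant factor

For general graphs, Appendix E of CKM suggests predicting the most probable sequence, or approximating it by the most probable path. The factor 2 does not extend to either rule.

Let $l\ge3$. Let $\mu$ give mass $2/(l+2)$ to $1^l$, and mass $1/(l+2)$ to each sequence containing a single $1$. These sequences are accepted, each by one path, in a graph of width 3. Both rules predict $1^l$. On the target $0^l$ their loss is $1$, whereas $L(\mu,0^l)=3/(l+2)$. The factor is thus at least $(l+2)/3$.

In contrast, Proposition 4 with $s=\Delta=1$ achieves the factor 2 on every graph in linear time. It returns an accepted sequence maximizing
$$\sum_{k=1}^l\min\big\{1,\,(2q_{k,y^k}-\tfrac12)^+\big\}.$$

## 6. Discussion of related work

The factor 2 for deterministic prediction goes back to Littlestone & Warmuth (1994). Vovk (1998) characterized the ratios attainable with expert advice through a one-round condition, and Lemma 1 is an elementary instance of that principle. Our contribution is to evaluate the condition for graphs. Later work on path experts (Cortes et al., 2015; 2019) treats non-additive losses and partial feedback with randomized learners. Cotter, Narasimhan & Gupta (2019) derandomize classifiers by hashing the input. Their guarantees are averages over a data distribution, whereas (1) holds for every target.

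Limited randomness has been studied for metrical task systems (Cosson & Massoulié, 2024), search on a line (arXiv:2612.17040), paging (arXiv:2612.40597), and metric voting (Cai et al., 2026). We are not aware of an earlier determination of $c(w,s)$ for $w>1$ and $s>1$. The identity giving $\Delta_s\le\sqrt s$ is the constant-risk property of the binomial estimator of Hodges & Lehmann (1950). Lemma 3 finds the corresponding shrinkage for absolute error.

Classical flow rounding (see Kang & Payor, 2015) controls individual edges, which leads to errors of order $w$ in a label count. Rounding methods with concentration (Chekuri, Vondrák & Zenklusen, 2011; Bansal, 2019) use slack in the hard constraints, and return near-perfect matchings, for example, in place of perfect ones. Kulkarni, Reis & Rothvoss (2024) obtain subgaussian prefix sums for signed vectors, without the nonnegativity constraints of a flow. Theorem 8 keeps conservation and nonnegativity exactly, and asks for concentration only within a layer.

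Several ingredients of that proof are borrowed. Repeated halving comes from Lovász, Spencer & Vesztergombi (1986), and random signs along cycles are used in sparsification (Chu et al., 2018). In Lemma 6, the collision count is the partial coloring idea of Beck (1981). The maximal choice of $K$ is the usual way of obtaining a spread distribution (Alweiss et al., 2021), and the angular representation is in the spirit of McBryan & Spencer (1977).

## 7. Conclusion

Partial derandomization improves on the factor 2, at a rate that depends on the width of the graph and needs no dependence on its length. We found the exact optimum for unrestricted width, in closed form for odd $s$, and its order at every width.

The lower bounds concern on-line learners and conversions that must work for every target. They do not apply to i.i.d. batch learning, where empirical risk minimization is deterministic and consistent. Their graphs have length exponential in the width, which we have not tried to reduce. Finally, we do not know whether the list of Theorem 9 can be computed in polynomial time.
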